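# On the Cost of a Guaranteed Stopping Rule for Multivariate Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Summary.** A stopping rule is constructed which encloses the root of a $p$-dimensional regression function in a region of radius $d$, with error probability at most $\gamma\le\frac14$. The guarantee holds for every $d$ and needs only the Robbins-Monro sign condition and a known bound on the error covariance. For a Euclidean ball, covariance bound $\sigma^2I$, and a regular regression function with symmetric Jacobian $H$ at the root, the expected sample size as $d\to0$ is at most an absolute constant times $\sigma^2(\operatorname{tr}H^{-1})^2d^{-2}\log(1/\gamma)$. For Gaussian errors this order is shown to be best possible at every such function that is monotone, over all sequential designs. Normal theory gives $\operatorname{tr}H^{-2}$ in place of $(\operatorname{tr}H^{-1})^2$, so a guarantee can cost a factor of the dimension. Under further conditions, matching bounds are obtained for nonsymmetric Jacobians and for regions of other shapes.

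## 1. Introduction

The process of Robbins and Monro [1951], and its multivariate form due to Blum [1954], converge under little more than a sign condition on the regression function. The user must still decide when to stop and what accuracy to claim. Sielken [1973] stops when an estimated normal-theory interval is short enough. Yin [1990] and Glynn and Whitt [1992] treat multivariate rules of that type. Stroup and Braun [1982] found by simulation that Sielken's rule can behave badly after a poor start. They proposed a rule based on an $F$-statistic, and called for work on efficient boundaries and on adaptive schemes. All these rules are justified by limit theorems for a fixed regression function.

Less is known when the coverage must hold for the radius actually used. In one dimension the root can be bracketed, and there are the intervals of Farrell [1962] and the confidence sequences of Yu, Banerjee and Ritov [2025]. Cai, Chen and Zhu [2023] give locally optimal intervals for the minimizer of a convex function of one variable. In several dimensions, Aolaritei, Lévy, Bach and Jordan [2026] certify the distance to a minimizer when a strong convexity constant is known. Takatsu and Kuchibhotla [2025] need no such constant, but they evaluate one sample criterion at every parameter value, which the Robbins-Monro model does not permit.

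In this paper we find the order of the cost of a guarantee when no bound on the slope is given. Let $H$ be the Jacobian at the root, and let the errors be $N(0,\sigma^2I)$. Under assumptions M1–M4 below, for $\gamma\le\frac14$ and $d\to0$, the least expected sample size for a guaranteed ball lies between two absolute multiples of

$$\sigma^2\{(\operatorname{tr}H^{-1})^2+\operatorname{tr}(H^{-1}H^{-T})\}\,d^{-2}\log(1/\gamma). \tag{1.1}$$

The constants depend neither on $p$ nor on the conditioning of $H$, and one rule, which does not know $H$, attains the bound. The second trace in (1.1) is the familiar cost of estimation (Polyak and Juditsky [1992]). The first is the cost of knowing that the estimate is accurate. For symmetric $H$ it remains even if the regression function is known to be the gradient of a convex function.

For other regions the cost is governed by a problem of covering by half-spaces. When $H$ is a multiple of the identity, it grows like $p$ for an interval on one coordinate, like $p^2$ for a ball, and, for sufficiently small $\gamma$, like $p^{3/2}$ for a cube.

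Some of our tools have precedents. Weighted sums of responses are the accuracy certificates of Nemirovski, Onn and Rothblum [2010]. Gaussian right-hand sides are used to estimate errors in linear equations by Smetana, Zahm and Patera [2019], and random tilts are used to find stationary points by Areces, Duchi and Sommers [2026]. The lower bounds use change of measure as in Chernoff [1959]. The main new steps are a feedback scheme that steers the observed certificate to a random target (Sect. 3.1), the covering functional, and a nested construction of convex alternatives (Sect. 4.2).

## 2. Background and Preliminary Results

### 2.1 Notation

At an input $x\in\mathbb R^p$ one observes $y(x)=M(x)+\varepsilon(x)\in\mathbb R^p$. Write $|x|$ for the Euclidean norm, $|x|_A^2=x^TAx$, and $|A|_{\rm op}$, $|A|_F$ for the operator and Frobenius norms. The shape of the confidence region is given by a seminorm $\|\cdot\|$, not identically zero. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $\xi$ is a standard Gaussian vector. Throughout, $0<\gamma\le\frac14$.

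A *procedure* chooses its inputs sequentially, possibly with randomization, stops after $N$ observations, and reports $\hat\theta$. It is *guaranteed at* $M$, whose root is $\theta$, if

$$P_M\{N<\infty,\ \|\hat\theta-\theta\|>d\}\le\gamma. \tag{2.1}$$

### 2.2 Assumptions

A positive definite matrix $\Sigma$ is given.

M0: *$\langle M(x),x-\theta\rangle\ge0$ for all $x$.*

M1: *$M(\theta)=0$, and $\inf_{\epsilon<|x-\theta|<1/\epsilon}\langle M(x),x-\theta\rangle>0$ for $0<\epsilon<1$.*

M2: *$|M(x)|/(1+|x|)$ is bounded.*

M3: *$M$ is continuously differentiable near $\theta$, and its Jacobian $H$ at $\theta$ has $H+H^T$ positive definite.*

M4: *For each $\epsilon>0$ there is an $\eta>0$ with $\langle M(x),x-\theta\rangle\ge\eta|M(x)|$ for $|x-\theta|\ge\epsilon$.*

E1: *Given the past, the law of $y(x)$ depends only on $x$, measurably. Its mean is $M(x)$ and its covariance is at most $\Sigma$.*

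E2: *Given the past, $\varepsilon(x)$ is $N(0,\Sigma)$.*

We call $M$ *regular* if M1–M3 hold. In that case $B=\frac12(H^{-1}+H^{-T})$ is positive definite. Assumption M4 is used only in Theorem 3.

### 2.3 The Covering Functional

A *cover* is a finite family of weights $a_l>0$ and vectors $\phi_l\ne0$ such that

$$\sum_l a_l\,1\{\langle\phi_l,z\rangle\ge1\}\ge1\quad\text{whenever }\|z\|\ge1.$$

Its cost is $\sum a_l|\phi_l|_B^4$. Let $V(B)$ be the infimum of the costs. This is positive, finite, monotone in $B$ and homogeneous of degree two. It is therefore continuous on the positive definite matrices.

We treat three cases, each with its own constant $K$.

**(a)** $\|\cdot\|=|\cdot|$ and $\Sigma=\sigma^2I$. Here $K=\sigma^2\{(\operatorname{tr}H^{-1})^2+|H^{-1}|_F^2\}$.

**(b)** $H$ is symmetric and $\|\cdot\|=|\cdot|_D$ with $D$ positive semidefinite. Here $K=\operatorname{tr}(B\Sigma)\operatorname{tr}(BD)$.

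**(c)** $H$ is symmetric and the seminorm is arbitrary. Here $K=\operatorname{tr}(B\Sigma)\,V(B)^{1/2}$.

The next lemma shows that these agree, up to absolute factors, where they overlap. We shall twice use the theorem of Vapnik and Chervonenkis [1971]: in a fixed dimension, the empirical frequencies of half-spaces converge in probability, uniformly over half-spaces and over the sampled distribution.

**Lemma 1.** (i) *If $\|\cdot\|=|\cdot|_D$, then $c\operatorname{tr}(BD)\le V(B)^{1/2}\le C\operatorname{tr}(BD)$.*

(ii) *For the $\ell_r$ norm, $1\le r\le\infty$, $r\ne4$, $V(I)$ equals $p^{\max(1,4/r)}$ up to factors depending only on $r$.*

*Proof.* For any random vector $w$ and any cover,

$$P\{\|w\|\ge1\}\le\sum a_lE\langle\phi_l,w\rangle^4. \tag{2.2}$$

(i) Take $w=2B^{1/2}\xi/\{\operatorname{tr}(BD)\}^{1/2}$. The left side of (2.2) is at least $3/16$ by the Paley-Zygmund inequality. The right side is $48\{\operatorname{tr}(BD)\}^{-2}$ times the cost.

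Conversely, $\phi=2D^{1/2}\xi$ satisfies $P\{\langle\phi,z\rangle\ge1\}>0.3$ for $|z|_D\ge1$, and $E|\phi|_B^4\le48\{\operatorname{tr}(BD)\}^2$. For large $L$, with positive probability, $L$ independent copies with weights $4/L$ form a cover of cost at most $200\{\operatorname{tr}(BD)\}^2$.

(ii) In (2.2), a random coordinate vector gives $V\ge p$. A vector of independent signs multiplied by $p^{-1/r}$ gives $V\ge p^{4/r}/3$.

For $r=\infty$ the vectors $\pm e_i$ with unit weights form a cover. For $r<\infty$ and $\|z\|\ge1$, the coordinates with $|z_i|\ge(2p)^{-1/r}$ contribute at least $\frac12$ to $\sum\min(|z_i|,1)^r$. Let $t$ run through $1,\frac12,\frac14,\dots$, ending with the first value not exceeding $(2p)^{-1/r}$. The vectors $\pm e_i/t$ with weights $2(2t)^r$ then form a cover, of cost $2^{r+2}p\sum_t t^{r-4}$. ∎

### 2.4 Estimating Root and Slope

**Lemma 2.** *For $n\ge p$ there are estimates $\hat\theta$ and $G$, based on at most $8n$ observations, with $\hat B=\frac12(G+G^T)$ positive definite and with the following property. If $M$ is regular and E1 holds, then as $n\to\infty$*

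$$G\to H^{-1}\text{ in probability},\qquad H(\hat\theta-\theta)=-\bar\varepsilon_*+o_P(n^{-1/2}),$$

*where $\bar\varepsilon_*$ is the mean of the last $n$ errors.*

*Proof.* Run $n$ steps of $x_{i+1}=x_i-y(x_i)/i$ from a fixed point and call the result $\hat\theta_0$. Under M1, M2 and E1 this process converges to $\theta$ a.s. (Robbins and Siegmund [1971]).

Estimate the Jacobian at $\hat\theta_0$ by difference quotients with increment $n^{-1/4}$, using two means of $\lceil n/p\rceil$ responses for each column. The random error is $O_P(n^{-1/4})$, so the estimate is consistent by M3. Let $G$ be its inverse if its symmetric part is positive definite, and $I$ otherwise.

Put $J=\lfloor\frac12\log_2n\rfloor$. For $0\le i\le J$ let $\hat\theta_{i+1}=\hat\theta_i-G\bar y_i$, where $\bar y_i$ is the mean of $\lceil n2^{i-J}\rceil$ responses at $\hat\theta_i$. Set $\hat\theta=\hat\theta_{J+1}$.

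With probability tending to one, $|x-\theta-GM(x)|\le|x-\theta|/8$ on a fixed ball about $\theta$. The iterates then stay in this ball with probability tending to one, because $\sum E|\bar\varepsilon_i|=O(n^{-1/4})$. On these events

$$|\hat\theta_J-\theta|\le8^{-J}|\hat\theta_0-\theta|+|G|_{\rm op}\sum_{i<J}8^{i+1-J}|\bar\varepsilon_i|=O_P(n^{-1/2}).$$

Linearizing the last step gives the assertion. ∎

## 3. Properties of the Stopping Rule

### 3.1 A Single Trial

A response at $x$ tends to exclude the points $\theta$ with $\langle M(x),x-\theta\rangle<0$. Testing all directions of $\theta-\hat\theta$ at once is wasteful. Instead we draw one random vector and steer a weighted sum of the observed responses, errors included, almost exactly onto it.

Fix $\hat\theta$, $G$ and a symmetric matrix $Q\ge\Sigma$. Let $k_0$ be the least integer with $8^{k_0}\ge64000p$. From now on $n$ is a power of two, not less than $\max(p,2^{k_0})$. Draw $u_0=60n^{-1/2}Q^{1/2}\xi$. For $0\le k<k_0$ set

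$$x_k=\hat\theta+Gu_k,\qquad u_{k+1}=4(u_k-\bar y_k), \tag{3.1}$$

where $\bar y_k=M(x_k)+\bar\varepsilon_k$ is the mean of $n2^{-k}$ new responses at $x_k$. This takes at most $2n$ observations. By telescoping,

$$\sum_{k<k_0}4^{-k}\bar y_k=u_0-4^{-k_0}u_{k_0}. \tag{3.2}$$

If $4^{-k_0}|u_{k_0}|_{Q^{-1}}>n^{-1/2}$, put $R=\infty$. Otherwise put

$$R=n^{1/2}\sum_{k<k_0}4^{-k}\langle\bar y_k,Gu_k\rangle+5\sum_{k<k_0}2^{-k}|Gu_k|_Q. \tag{3.3}$$

**Lemma 3.** *Under M0 and E1, $P\{R\ge|\theta-\hat\theta|_Q\}\ge\frac13$, whatever $\hat\theta$, $G$ and $Q\ge\Sigma$ may be.*

*Proof.* Let $h=|\theta-\hat\theta|_Q$. A standard normal variable exceeds $0.2$ with probability more than $0.42$. Hence $\langle u_0,\theta-\hat\theta\rangle\ge12hn^{-1/2}$ with at least this probability. By Chebyshev's inequality,

$$|\langle\bar\varepsilon_k,\theta-x_k\rangle|\le5\cdot2^kn^{-1/2}(h+|Gu_k|_Q)\quad\text{for all }k,$$

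except with probability $\sum2^{-k}/25\le0.08$.

Suppose both events occur and $R<\infty$. Assumption M0 at $x_k$ reads

$$\langle\bar y_k,\theta-\hat\theta\rangle\le\langle\bar y_k,Gu_k\rangle+\langle\bar\varepsilon_k,\theta-x_k\rangle.$$

Multiply by $n^{1/2}4^{-k}$, sum, and use (3.2). The result is $12h-h\le R+10h$. ∎

Define $\tau(Q)=\operatorname{tr}(BQ)+|Q^{1/2}H^{-1}Q^{1/2}|_F$. If $H$ is symmetric, then $\tau(Q)\le2\operatorname{tr}(BQ)$.

**Lemma 4.** *Let $M$ be regular and let E1 hold. Let $\hat\theta,G$ come from Lemma 2 with any sample size parameter $n'\ge n$. Let $Q\ge\Sigma$ be a function of $G$ converging in probability to a fixed $Q_0$. Then*

$$\limsup_{n\to\infty}P\{R>C_1\tau(Q_0)n^{-1/2}\}\le1/200.$$

*Proof.* Put $\zeta_*=n^{1/2}\bar\varepsilon_*$, $\zeta_{-1}=Q_0^{1/2}\xi$, and $\zeta_k=(n2^{-k})^{1/2}\bar\varepsilon_k$ for $k\ge0$. In this order they are martingale differences with conditional covariances at most $Q_0$. Let $F=|Q_0^{1/2}H^{-1}Q_0^{1/2}|_F$. For any two different members $\zeta,\zeta'$ of the sequence,

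$$E|H^{-1}\zeta|_{Q_0}\le F,\qquad E|\langle\zeta,H^{-1}\zeta'\rangle|\le F,\qquad E|\langle\zeta,H^{-1}\zeta\rangle|=E|\zeta|_B^2\le\operatorname{tr}(BQ_0).$$

By Lemma 2, M3 and induction on $k$, the following hold up to terms $o_P(1)$:

$$n^{1/2}u_0=60\zeta_{-1},\quad n^{1/2}\bar y_k=n^{1/2}u_k-\zeta_*+2^{k/2}\zeta_k,\quad n^{1/2}u_{k+1}=4(\zeta_*-2^{k/2}\zeta_k).$$

Thus $n^{1/2}$ times the expression (3.3) differs by $o_P(1)$ from a variable whose mean absolute value is at most

$$C\sum_k(4^{-k}2^k+2^{-k}2^{k/2})\,\tau(Q_0)\le C\tau(Q_0).$$

Markov's inequality bounds the limiting probability that it exceeds $C_1\tau(Q_0)$ by $10^{-3}$, for a suitable $C_1$.

The leading term of $n^{1/2}u_{k_0}$ has mean squared $Q_0^{-1}$-norm at most $16p2^{k_0}$. Hence $\limsup P\{R=\infty\}\le64p8^{-k_0}\le10^{-3}$. ∎

### 3.2 Regions for a Fixed Value of $n$

**Theorem 1.** *For each of the cases (a)–(c) and each $0<\delta\le\frac14$, there is a method which uses at most $Cn\log(1/\delta)$ observations and reports a centre $\hat\theta$ and a radius $\hat\rho\le\infty$ with these properties.*

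(i) *Under M0 and E1 alone, $P\{\|\hat\theta-\theta\|>\hat\rho\}\le\delta$.*

(ii) *Let $M$ be regular, with $H$ as required by the case, and let E1 hold. In case (c) let $\delta\le\gamma_0$, a positive number depending on $H$, $\Sigma$ and the seminorm. Then $P\{\hat\rho\le C_0(K/n)^{1/2}\}\ge\frac78$ for all $n\ge n_0$, where $n_0$ does not depend on $\delta$.*

*Proof.* Let $m=\lceil18\log(2/\delta)\rceil$. Obtain $\hat\theta,G$ from Lemma 2 with $nm$ in place of $n$. In cases (a) and (c) take $Q=\Sigma$. In case (b) take $Q=\Sigma+\kappa D$, where $\kappa=\operatorname{tr}(\hat B\Sigma)/\operatorname{tr}(\hat BD)$.

Run $m$ trials, and let $\bar R$ be the $\lceil m/6\rceil$-th largest value of $R$. Given $\hat\theta$ and $G$, the trials are independent and identically distributed. Lemma 3 and Hoeffding's inequality give

$$P\{|\theta-\hat\theta|_Q>\bar R\}\le e^{-m/18}\le\delta/2. \tag{3.4}$$

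Markov's inequality gives $P\{\bar R>t\}\le6P\{R>t\}$. By Lemma 4,

$$\limsup P\{\bar R>C_1\tau(Q_0)n^{-1/2}\}\le0.03. \tag{3.5}$$

Here and below $m$ may vary arbitrarily with $n$, which gives the uniformity in $\delta$.

In case (a) report $\hat\rho=\bar R/\sigma$. In case (b) report $\hat\rho=\kappa^{-1/2}\bar R$, and note that $\tau(Q_0)\le4\operatorname{tr}(B\Sigma)$. Both assertions follow from (3.4) and (3.5).

*Construction in case (c).* Put $R_*=3C_1\operatorname{tr}(\hat B\Sigma)n^{-1/2}$. Fix in advance a countable list of covers which is dense among the covers of each size. Take the first whose cost $\hat V$ at $\hat B$ is at most $2V(\hat B)$. If it has more than $n$ members, or if $\bar R>R_*$, report $\hat\rho=\infty$. Otherwise define

$$v_l=|\phi_l|^2_{\hat B},\qquad s=\tfrac32R_*(\hat V/n)^{1/2},\qquad r=(24s)^{1/2},$$

$$W=\{z:\|z\|\ge r,\ |z|_\Sigma\le R_*\},\qquad W_l=\{z:\langle\phi_l,z\rangle\ge r,\ |z|_\Sigma\le R_*\}.$$

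For each nonempty $W_l$, let $z_l$ minimize $|z|_{\hat B^{-1}}$ on $W_l$. Let $\bar y_l$ be the mean of $\lceil na_lv_l^2/\hat V\rceil$ responses at $\hat\theta+z_l/2$. For $z\in W$ form

$$S(z)=\frac1{\alpha(z)}\sum_{l:\,z\in W_l}a_lv_l\langle\bar y_l,z-z_l/2\rangle,\qquad \alpha(z)=\sum_{l:\,z\in W_l}a_l\ge1.$$

Since $|z-z_l/2|_\Sigma\le\frac32R_*$, the conditional variance of $S(z)$ is at most $s^2$.

Repeat this experiment, which takes at most $2n$ observations, $m$ times. Call $z$ *rejected* if $S(z)>2s$ in at least half of the repetitions. Report $\hat\rho=r$ if every $z\in W$ is rejected, and $\hat\rho=\infty$ otherwise.

*Proof of (i) in case (c).* If $z=\theta-\hat\theta$ lies in $W$, then $S(z)$ has nonpositive conditional mean by M0. Each repetition gives $S(z)>2s$ with probability at most $\frac14$. So $z$ is rejected with probability at most $e^{-m/8}\le\delta/2$. Together with (3.4) this proves (i).

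*Proof of (ii) in case (c).* By (3.5), $\limsup P\{\bar R>R_*\}\le0.03$. By continuity of $V$, with probability tending to one we have $r\le C_0(K/n)^{1/2}$, and the chosen cover belongs to a fixed finite part of the list.

For $z\in W_l$, convexity of $W_l$ and the Cauchy-Schwarz inequality give

$$\langle\hat B^{-1}z_l/2,\ z-z_l/2\rangle\ge\tfrac14|z_l|^2_{\hat B^{-1}}\ge r^2/(4v_l)=6s/v_l.$$

Since $H=B^{-1}$, we have $M(\hat\theta+z_l/2)=\hat B^{-1}z_l/2-\bar\varepsilon_*+o_P(n^{-1/2})$. Also $v_l\le(\hat V/a_l)^{1/2}$. Hence, uniformly on $W$, the conditional mean of $S(z)$ is at least

$$6s-s\,\max_la_l^{-1/2}\,\{n^{1/2}|\bar\varepsilon_*|_{\Sigma^{-1}}+o_P(1)\}.$$

Now $nE|\bar\varepsilon_*|^2_{\Sigma^{-1}}\le p/m$. If $\gamma_0$ is small, so that $m$ is large, this lower bound exceeds $5s$ with limiting probability at least $0.99$.

In that event $P\{S(z)\le2s\}\le\frac19$ conditionally, for each $z\in W$. The events $\{S(z)\le2s\}$ are half-spaces in the vector $(\bar y_l)_l$, whose dimension is bounded. By the Vapnik-Chervonenkis theorem, after decreasing $\gamma_0$ if necessary, all their frequencies are below $\frac12$ with probability at least $0.99$. The exceptional probabilities total less than $\frac18$. ∎

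### 3.3 The Stopping Rule and Its Expected Sample Size

We apply Theorem 1 with $n=2^j$ for increasing $j$. Dividing $\gamma$ among the rounds in a fixed way would cost a factor $\log\log(1/d)$, so we concentrate it near the round in which we expect to stop.

Apply Lemma 2 once with parameter $p+\lceil1/d\rceil$. Let $\hat K$ be $K$ computed from $G$ and $\hat B$. Put

$$j'=\lceil\log_2(\hat K/d^2)\rceil,\qquad j''=\lceil\log_2(1/d^2)\rceil,\qquad \gamma_j=\tfrac\gamma6\,(2^{-|j-j'|}+2^{-|j-j''|}).$$

For the successive admissible $n=2^j$, run the method of Theorem 1 afresh with $\delta=\gamma_j$. Stop after the first round with $\hat\rho\le d$ and report its centre. Let $N$ count all observations.

**Theorem 2.** *Under M0 and E1, this rule satisfies (2.1) for every $d>0$. Suppose further that $M$ is regular and that one of the cases (a)–(c) applies, with $\gamma\le\gamma_0$ in case (c). Then $EN<\infty$ for every $d$, and*

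$$\limsup_{d\to0}d^2EN\le CK\log(1/\gamma).$$

*Proof.* Since $\sum\gamma_j\le\gamma$, the first assertion follows from Theorem 1(i), conditionally on the preliminary sample.

Let $J$ be the least admissible integer with $2^J\ge\max(n_0,C_0^2K/d^2)$. By Theorem 1(ii), round $j$ is reached with conditional probability at most $8^{-(j-J)_+}$. Put $U=\min(|J-j'|,|J-j''|)$. Then $\log(1/\gamma_j)\le\log(6/\gamma)+|j-J|+U$. Summing over the rounds,

$$EN\le8(p+\lceil1/d\rceil)+C2^J\{\log(1/\gamma)+EU\}<\infty.$$

As $d\to0$, $U\le|J-j''|$ is bounded by a number depending only on $K$. Also $\hat K\to K$ in probability, so $U$ is at most an absolute constant with probability tending to one. Therefore $\limsup EU\le C$. ∎

## 4. Lower Bounds for Arbitrary Procedures

Throughout this section E2 holds, and we take $\theta=0$.

Let $\tilde M$ have root $\tilde\theta$ with $\|\tilde\theta\|>2d$. Consider a procedure guaranteed at both $M$ and $\tilde M$, with $E_MN<\infty$. The event $\{N<\infty,\|\hat\theta\|\le d\}$ has probability at least $1-\gamma$ under $M$ and at most $\gamma$ under $\tilde M$. Apply the chain rule and the data-processing inequality for Kullback-Leibler information at time $\min(N,n)$, and let $n\to\infty$. This gives

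$$\tfrac12E_M\sum_{i\le N}|\tilde M(x_i)-M(x_i)|^2_{\Sigma^{-1}}\ge(1-2\gamma)\log\frac{1-\gamma}\gamma\ge\tfrac13\log(1/\gamma).$$

Averaging over a random choice of such $\tilde M$, we obtain

$$E_MN\cdot\sup_xE|\tilde M(x)-M(x)|^2_{\Sigma^{-1}}\ge\tfrac23\log(1/\gamma). \tag{4.1}$$

The task is to move the root in such a way that no single input reveals much.

### 4.1 Regular Regression Functions

**Theorem 3.** *Let M1–M4 and E2 hold, and let one of the cases (a)–(c) apply. In cases (b) and (c), suppose that no eigenvalue of $B\Sigma$ exceeds $\frac15\operatorname{tr}(B\Sigma)$. For each $d$, take any procedure which is guaranteed at all regular functions. Then*

$$\liminf_{d\to0}d^2E_MN\ge cK\log(1/\gamma). \tag{4.2}$$

The proof rests on three lemmas.

**Lemma 5.** *Let M1–M4 and E2 hold, and let $w$ be a bounded random vector with a bounded density and $\|w\|>2$. Put*

$$\mathcal I(w)=\sup_xE\frac{\langle Hx,w-x\rangle_+^2}{|w-x|_\Sigma^2}.$$

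*Then procedures as in Theorem 3 satisfy $\liminf d^2E_MN\ge\frac23\log(1/\gamma)/\mathcal I(w)$.*

*Proof.* Write $z=x-dw$ and $\Delta(x)=\langle M(x),-z\rangle_+\,\Sigma z/|z|_\Sigma^2$. Then $\langle M+\Delta,z\rangle\ge0$, and

$$|\Delta|_{\Sigma^{-1}}=\langle M,-z\rangle_+/|z|_\Sigma\le|M|_{\Sigma^{-1}}.$$

Let $\chi(z)\in[0,1]$ be continuous, equal to zero for $|z|\le d^2$ and to one for $|z|\ge2d^2$. The function

$$\tilde M(x)=\chi(z)\{M(x)+\Delta(x)\}+d^2z(1+|z|^2)^{-1/2}$$

is regular, with root $dw$.

If $\Delta(x)\neq0$, then $\langle M(x),x\rangle<d|w||M(x)|$. For small $d$, M4 confines such $x$ to any given neighbourhood of $0$. By M3, $\langle M(x),x\rangle$ is there at least a fixed multiple of $|x||M(x)|$. Hence $|x|=O(d)$, and $M(x)=Hx+o(d)$.

The event $|z|<2d^2$ has probability $O(d^p)$ uniformly in $x$, and on it $|\tilde M-M|=O(d)$. The supremum in (4.1) is therefore at most $d^2\{\mathcal I(w)+o(1)\}$. ∎

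The next proof adapts the separation argument behind the domination theorem of Pietsch [1967].

**Lemma 6.** *There is a random vector $w_0$, taking finitely many values, such that $\|w_0\|=1$ and $E(\langle u,w_0\rangle-|u|_B^2)_+^2\le6/V(B)$ for all $u$.*

*Proof.* A linear change of variables reduces us to $B=I$. Let $\mathcal L$ be the orthogonal complement of the null space of the seminorm. The set $\mathcal S=\{w\in\mathcal L:\|w\|=1\}$ is compact. For nonzero $\phi\in\mathcal L$ define

$$\psi_\phi(w)=|\phi|^{-4}\min\{1,(\langle\phi,w\rangle-1)_+\}.$$

Suppose a convex combination $\sum t_l\psi_{\phi_l}$ has minimum $\mu>0$ on $\mathcal S$. The weights $t_l/(\mu|\phi_l|^4)$ then give a cover of cost $1/\mu$, so $\mu\le1/V$.

Thus the convex hull of the $\psi_\phi$ is disjoint from the open convex set of continuous functions on $\mathcal S$ with minimum greater than $1/V$. A separating functional must be positive. After normalization it is the law of a vector $w$ with $E\psi_\phi(w)\le1/V$ for all $\phi$.

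Let $|e|=1$, and take for $\phi$ the projection of $2e/t$ on $\mathcal L$. We find $P\{\langle e,w\rangle\ge t\}\le16/(Vt^4)$. For $u=\rho e$ it follows that

$$E(\langle u,w\rangle-|u|^2)_+^2\le\rho^2\int_\rho^\infty\frac{32(t-\rho)}{Vt^4}\,dt=\frac{16}{3V}.$$

The function inside this expectation is continuous in $(u,w)$ and vanishes for large $|u|$. Rounding $w$ to a fine finite subset of $\mathcal S$ completes the proof. ∎

**Lemma 7.** *Let $Z$ be a Gaussian vector with any mean. If its covariance has trace $t$ and eigenvalues $t_i\le t/5$, then $E|Z|^{-4}\le9/t^2$.*

*Proof.* By direct calculation and concavity of the logarithm,

$$Ee^{-s|Z|^2}\le\prod(1+2st_i)^{-1/2}\le(1+2st/5)^{-5/2}.$$

Multiplying by $s$ and integrating over $s>0$ gives $E|Z|^{-4}\le25/(3t^2)$. ∎

*Proof of Theorem 3.* First assume the eigenvalue condition. This part does not use symmetry of $H$. Put $q=V(B)^{-1/2}$ and $\eta=q^{1/2}B^{1/2}\xi$, independent of $w_0$. If $w=3w_0+j\eta$ with $|j|\le1$, then for $u\ne0$

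$$(\langle u,w\rangle-\tfrac12|u|_B^2)_+\le X+Y,\qquad X=(3\langle u,w_0\rangle-\tfrac14|u|_B^2)_+,\quad Y=\frac{\langle u,\eta\rangle^2}{|u|_B^2}. \tag{4.3}$$

Lemma 6 at $u/12$ gives $EX^2\le Cq^2$. Also $EY^4\le Cq^4$.

By the triangle inequality, we can choose $j=\pm1$ so that $\|w\|\ge3$. With $u=Hx$ we have $\langle Hx,w-x\rangle=\langle u,w\rangle-|u|_B^2$. Consequently

$$\mathcal I(w)\le\sup_x\sum_\pm E\frac{2X^2+2Y^2}{|3w_0\pm\eta-x|_\Sigma^2}\le\frac{Cq^2}{q\operatorname{tr}(B\Sigma)}=\frac C{\operatorname{tr}(B\Sigma)V(B)^{1/2}}.$$

Here we used Lemma 7 conditionally on $w_0$, and the Cauchy-Schwarz inequality for the term in $Y$. Conditioning $w$ on a bounded set of probability at least $\frac12$ at most doubles the bound. Lemma 5 now proves case (c), and Lemma 1 gives case (b).

In case (a) write $T=\operatorname{tr}B=\operatorname{tr}H^{-1}$, $F=|H^{-1}|_F$ and $\Lambda=|H^{-1}|_{\rm op}$. We prove (4.2) with each of $\sigma^2\Lambda^2$, $\sigma^2T^2$, $\sigma^2F^2$ in place of $K$.

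Since $\langle Hx,w-x\rangle\le\langle Hw,w-x\rangle$, we have $\mathcal I(w)\le E|Hw|^2/\sigma^2$. Take $w$ uniform on a small ball about $3e$, where $|e|=1$ and $|He|=1/\Lambda$. This gives the bound with $\Lambda$.

If $T\le5\Lambda$, the bound with $T$ follows at once. Otherwise the eigenvalue condition holds, and the first part of the proof applies, together with Lemma 1.

For $F$ we may likewise assume $\Lambda^2\le F^2/5$. Let $w=10H^{-T}\xi/F$. By Lemma 7 and Markov's inequality, $P\{2<|w|\le20\}>\frac12$; condition on this event. We have

$$\langle Hx,w-x\rangle\le\langle Hx,w\rangle=10\langle x,\xi\rangle/F.$$

For $|x|\ge40$ use $|w-x|\ge|x|/2$. For $|x|<40$ use the Cauchy-Schwarz inequality and Lemma 7. Together they give $\mathcal I(w)\le C/(\sigma^2F^2)$. ∎

### 4.2 Monotone Functions and Gradients

The alternatives of Lemma 5 need not be *monotone*, that is, satisfy $\langle M(x)-M(x'),x-x'\rangle\ge0$ for all $x,x'$. One might hope that knowledge of monotonicity, or of convexity, would lower the cost. In the following cases it does not.

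**Theorem 4.** *Let $M$ be regular and monotone, and let E2 hold with $\Sigma=\sigma^2I$. Assume either case (a) with $H$ symmetric, or case (c) with $H=\beta I$. Then (4.2) holds in every dimension, even for procedures guaranteed only at the regular monotone functions of the form $M+\nabla\psi$, $\psi\in C^\infty$.*

If $M$ is the gradient of a convex function, so are all these alternatives.

To obtain constants free of the condition number, we split $H$ into layers and flatten each by its own amount. Choose orthonormal coordinates with $H=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, where $0=\lambda_0<\lambda_1\le\dots\le\lambda_p$. Let $\mu_k=\lambda_k-\lambda_{k-1}$, and let $P_k$ be the projection on coordinates $k,\dots,p$. Then

$$f(x)=\tfrac12|x|_H^2=\tfrac12\sum_k\mu_k|P_kx|^2.$$

For $w\ne0$ define

$$g(x)=\inf_{1>t_1\ge\dots\ge t_p\ge0}\ \sum_k\frac{\mu_k|P_k(x-t_kw)|^2}{2(1-t_k)}. \tag{4.4}$$

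Put $R_k=|P_kw|$, $L_k=|P_k(x-w)|$, and

$$A_a=\max_{b\ge a}\Big\{\sum_{k=a}^b\mu_k(R_k^2-L_k^2)\Big\}_+.$$

**Lemma 8.** *The function $g$ is convex and equals $f$ outside a bounded set. It satisfies $g(w)=0$ and $g(x)\ge\frac12\lambda_1\operatorname{dist}(x,[0,w])^2$, where $[0,w]$ is the line segment. For $x\ne w$ there are numbers $r_k\ge1$ such that*

$$|\nabla g(x)-Hx|\le\sum_k\mu_k(r_k-1)L_k, \tag{4.5}$$

$$\sum_{k=a}^{a'}\mu_k(r_k-1)L_k\le A_a/R_{a'}\qquad(a\le a',\ R_{a'}>0). \tag{4.6}$$

*Proof.* The sum in (4.4) is jointly convex in $(x,t)$, so $g$ is convex. Letting all $t_k\to1$ gives $g(w)=0$. The first term gives the stated lower bound.

With $r_k=1/(1-t_k)$, the $k$-th term is

$$\tfrac12\mu_k\{R_k^2/r_k+2\langle P_kw,x-w\rangle+r_kL_k^2\}.$$

If $x\ne w$, then $\mu_1L_1^2>0$, so the infimum is attained at some $r_1\ge\dots\ge r_p\ge1$. Holding these fixed gives a smooth majorant of the convex function $g$ which touches it at $x$. Hence $g$ is differentiable at $x$, and

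$$\nabla g(x)=Hx+\sum\mu_k(r_k-1)P_k(x-w).$$

This proves (4.5).

Divide the indices with $r_k>1$ into maximal blocks on which $r_k$ has a constant value $r$. On any terminal segment $\mathcal B$ of a block, $r$ may be lowered slightly without violating the constraints. Minimality therefore gives

$$\sum_{\mathcal B}\mu_kL_k^2\le r^{-2}\sum_{\mathcal B}\mu_kR_k^2. \tag{4.7}$$

In particular, $r_1>1$ implies $\lambda_1|x-w|^2\le\lambda_p|w|^2$. Outside this ball $g=f$.

Now let $\mathcal B$ be the part of a block lying in $[a,p]$, and let $\mathcal B'=\mathcal B\cap[a,a']$. On $\mathcal B'$ we have $R_k\ge R_{a'}$. The Cauchy-Schwarz inequality and two uses of (4.7) give

$$\begin{aligned}(r-1)\sum_{\mathcal B'}\mu_kL_k&\le(r-1)\Big(\sum_{\mathcal B'}\mu_k\Big)^{1/2}\Big(\sum_{\mathcal B}\mu_kL_k^2\Big)^{1/2}\\&\le\frac{1-r^{-1}}{R_{a'}}\sum_{\mathcal B}\mu_kR_k^2\le\frac1{R_{a'}}\sum_{\mathcal B}\mu_k(R_k^2-L_k^2).\end{aligned}$$

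The union of the sets $\mathcal B$ is empty or an interval beginning at $a$. Summing over them proves (4.6). ∎

*Proof of Theorem 4.* We first find a random $w$, with finitely many values and $\|w\|\ge3$, such that

$$E|\nabla g(x)-Hx|^2\le C\sigma^2/K \tag{4.8}$$

for all $x$ outside the range of $w$.

*Case (a).* Let $T_k=\sum_{i\ge k}\lambda_i^{-1}$ and $T=T_1$, so that $K\le2\sigma^2T^2$. Put $q_i=27T_i^2/T^3$, and let $w_i=\pm(q_i/\lambda_i)^{1/2}$ with independent fair signs. With $T_{p+1}=0$,

$$R_k^2=27T^{-3}\sum_{i\ge k}T_i^2(T_i-T_{i+1})\ge9(T_k/T)^3.$$

In particular $|w|\ge3$.

Fix $x$ and $a$. Put $\lambda_i'=\lambda_i-\lambda_{a-1}$ and $Z_l=\sum_{i=a}^l\lambda_i'(2x_iw_i-x_i^2)$. Changing the order of summation,

$$\sum_{k=a}^b\mu_k(R_k^2-L_k^2)=\sum_{i\ge a}\min(\lambda_i',\lambda_b')\,(2x_iw_i-x_i^2).$$

The coefficients equal $\omega_i\lambda_i'$ for a nonincreasing sequence $\omega_i\in[0,1]$. Summation by parts gives $A_a\le\max_l(Z_l)_+$.

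Since $\cosh t\le e^{t^2/2}$ and $\lambda_i'w_i^2\le q_a$, the sequence $\exp(Z_l/2q_a)$ is a supermartingale starting from $1$. Hence $P\{A_a>z\}\le e^{-z/2q_a}$, and $EA_a^2\le8q_a^2$.

For $\nu=0,1,\dots$, group together the indices with $2^{-\nu-1}<T_k/T\le2^{-\nu}$. A nonempty group $[a,a']$ has $q_a\le27\cdot4^{-\nu}/T$ and $R_{a'}\ge3\cdot2^{-3(\nu+1)/2}$. By (4.6), its contribution to (4.5) has root mean square at most $C2^{-\nu/2}/T$. Summing over $\nu$ proves (4.8).

*Case (c), $H=\beta I$.* Take $w_0$ from Lemma 6 and $q=V(B)^{-1/2}$. Let $\eta$ have independent coordinates $\pm(q/\beta)^{1/2}$, independent of $w_0$, so that $|\eta|^2=q\operatorname{tr}B$.

One of $3w_0\pm\eta$ has seminorm at least $3$. Either that vector or $3w_0$ has Euclidean length at least $|\eta|/2$; call it $w$. Only $\mu_1$ is nonzero, so Lemma 8 with $u=\beta x$ gives

$$|\nabla g(x)-Hx|\le2(\langle u,w\rangle-\tfrac12|u|_B^2)_+/|w|.$$

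By (4.3) the mean square is at most $Cq/\operatorname{tr}B$, which is (4.8).

*Passage to $M$.* Let $\varphi_\epsilon$ be a smooth symmetric probability density supported in $|x|\le\epsilon$. Put

$$\psi=(1-\epsilon)(g-f)*\varphi_\epsilon-\delta\langle w,\cdot\rangle.$$

Up to an affine function, $f+\psi$ equals $\epsilon f+(1-\epsilon)g*\varphi_\epsilon$. Its Hessian is therefore at least $\epsilon H$.

As $\epsilon\to0$, $f+\psi$ converges uniformly to the coercive function $g-\delta\langle w,\cdot\rangle$. Any minimizer $z$ of the latter satisfies

$$\tfrac12\lambda_1\operatorname{dist}(z,[0,w])^2\le\delta\langle w,z-w\rangle\le\delta|w|\operatorname{dist}(z,[0,w]),$$

and so tends to $w$ as $\delta\to0$. Fix a small $\delta$ and then a small $\epsilon$, common to the finitely many values of $w$. The minimizer $z$ of $f+\psi$ then has $\|z\|>2$. By (4.8) and Jensen's inequality, $\sup_xE|\nabla\psi(x)|^2\le C\sigma^2/K$.

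Define

$$\tilde M(x)=M(x)+d\,\nabla\psi(x/d)-\{M(dz)-dHz\}.$$

Then $\tilde M(dz)=0$, and the term in braces is $o(d)$.

On a fixed ball about $0$, the Jacobian of $M$ is within $\epsilon\lambda_1/2$ of $H$. There the symmetric part of the Jacobian of $\tilde M$ is at least $\frac12\epsilon\lambda_1I$. Outside a ball of radius $O(d)$, $\tilde M-M$ is constant. Splitting line segments between these two overlapping regions shows that $\tilde M$ is monotone for small $d$. It is strongly monotone and continuously differentiable near its root, and it satisfies M2, so it is regular. Inequality (4.1) now gives (4.2). ∎

## 5. Comparison with Normal-Theory Rules

### 5.1 Performance Relative to Rules of Sielken's Type

Let $M(x)=\beta(x-\theta)$, with $N(0,\sigma^2I)$ errors, and write $\ell=\log(1/\gamma)$. An efficient rule of Sielken's type aims at $\sigma^2/(\beta d)^2$ times the upper $\gamma$-point of $\|\xi\|^2$. Table 1 compares this with the least guaranteed sample size, as given by Theorems 2 and 4 and Lemma 1.

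**Table 1.** Order of the sample size as $d\to0$, in units of $\sigma^2/(\beta d)^2$

| Region | Normal theory | Guaranteed | Range of $\gamma$ |
|---|---|---|---|
| Interval for one coordinate | $\ell$ | $p\,\ell$ | $\gamma\le\frac14$ |
| Cube | $\log p+\ell$ | $p^{3/2}\ell$ | $\gamma\le\gamma_0$ |
| Euclidean ball | $p+\ell$ | $p^2\ell$ | $\gamma\le\frac14$ |

For the $\ell_r$ ball and small $\gamma$, the power of $p$ is $1+2/r$ when $r<4$ and $3/2$ when $r>4$.

A rule which stops at the normal-theory sample size must therefore lose coverage somewhere. In high dimension it loses nearly all of it.

**Corollary.** *In the present model, suppose that a family of procedures for the Euclidean ball has limiting coverage at least $1-\gamma$ at $M$, and that $\limsup d^2E_MN\le Ap\sigma^2/\beta^2$. Then for each small $d$ there is a smooth strongly convex function at whose gradient the coverage is at most $\gamma+C(A/p)^{1/2}+o(1)$.*

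*Proof.* For linear $M$, the alternatives of Theorem 4 are gradients of smooth strongly convex functions. Their average Kullback-Leibler information at time $N$ is at most $CA/p+o(1)$, so one of them satisfies this bound. Under it, by Pinsker's inequality, the event $\{N<\infty,|\hat\theta-\theta|\le d\}$ has probability at least $1-\gamma-C(A/p)^{1/2}-o(1)$. On this event its root is not covered. ∎

### 5.2 Remarks

The coverage in Theorem 2 holds for every $d$, but the bounds on sample size are limits as $d\to0$ with $M$ fixed. The constants are large and we have not tried to reduce them. If $M$ is not regular, the rule retains (2.1) but need not terminate.

For Gaussian errors with $\Sigma=\sigma^2I$ and $\sigma$ unknown, replicate observations, as used by Stroup and Braun, give an exact upper confidence bound for $\sigma$ with error probability $\gamma/2$. Running the rule with this bound, and with $\gamma/2$ in place of $\gamma$, preserves (2.1).

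For regions other than ellipsoids, our upper bound requires $\gamma\le\gamma_0$, and $\gamma_0$ may be very small when $p$ is large. We do not know the order for a cube at a fixed level such as $0.05$.
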